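# Limits of linear dimension reduction in multivariate extreme value analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Groups of asymptotically dependent variables can be sought by projecting the angles of extreme observations onto a sphere of small dimension ℓ with Principal Nested Spheres, and then clustering them. This projection is a linear map followed by a normalization. We study the worst-case probability that the best such map, combined with the best decision rule, assigns an angle to its face of the simplex, the number of variables being unrestricted. With at most r groups, this probability equals min{1, (ℓ+2)/r}. If each variable lies in at most r groups, it equals 1 exactly when ℓ ≥ r−1, and it is equivalent to min{1, ℓ/r} as ℓ grows. If each *pair* of variables lies in at most r groups, it equals 1/r for every ℓ ≥ 1. The positive results use knowledge of the angular measure. For suitable distributions, the negative ones carry over to high thresholds and to rank-based clustering with a bounded number of centres.

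**MSC 2020 subject classifications:** 62G32, 62H30, 62C20.

**Keywords and phrases:** Angular measure, dimension reduction, latent variable, minimax bound, multivariate extremes, principal nested spheres.

## 1. Introduction

Extreme observations are scarce, so their dependence structure is hard to estimate when the number $d$ of variables is large. One remedy is to look first for the groups of variables that can be large together while the others stay small. Chautru (2015) proposed a method in which these groups may overlap. The angles of the largest observations are projected onto a sphere $\mathbb S^\ell$ by Principal Nested Spheres (PNS, Jung et al., 2012) and clustered by spherical $k$-means. Each cluster is then taken to represent one group. That paper supported the method by simulations, left its asymptotic analysis open, and suggested that the arrangement of the groups matters more than $d$. Our purpose is to find out how accurate the clusters could become if the projection were replaced by the best linear one, and $k$-means by the best decision rule.

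Later work has treated the two steps separately. Janßen and Wan (2020) proved the consistency of spherical clustering. Fomichov and Ivanovs (2023) gave conditions under which it finds disjoint groups, together with counterexamples. Neither paper includes a projection. Drees and Sabourin (2021) and Quaini and Zhou (2026) analyse projections of angles through their reconstruction error. Other estimators of the groups avoid projecting (Goix et al., 2017; Simpson et al., 2020). The closest results we know come from compressive classification. Reboredo et al. (2016) give sufficient numbers of designed measurements for Gaussian classes on generic subspaces, and Bandeira et al. (2014) study when random projections keep convex sets disjoint. It is also classical that noiseless identification of a support of size $b$ takes $b+1$ generic measurements (see Fletcher et al., 2011). Our impossibility bounds hold for all matrices, including those tailored to the distribution, and need no measurement noise. They give the exact worst-case accuracy under every overlap condition considered but one, for which they are asymptotically exact.

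Section 2 recalls the framework. Section 3 states the results for the limiting angular measure, and Section 4 transfers them to high thresholds and samples. Their scope is discussed in Section 5. The longer proofs are in the Appendix.

## 2. Angular measures

Let $\mathbf Z=(Z_1,\dots,Z_d)$, $d\ge2$, have standard Pareto margins. Fix an $L_p$-norm $\|\cdot\|$, $1\le p\le\infty$, and set
$$\rho=\|\mathbf Z\|,\qquad \boldsymbol\omega=\mathbf Z/\rho,\qquad \Omega=\{x\in[0,\infty)^d:\|x\|=1\}.$$
Only the direction of $\boldsymbol\omega$ will matter, so it could be normalized with another norm.

The vector $\mathbf Z$ is regularly varying if $t\,\mathbb P(\boldsymbol\omega\in\cdot\,,\rho\ge t)$ converges weakly to a nonzero finite measure $S$ (Resnick, 2007). All coordinates then have the same mean under $Q=S/S(\Omega)$. We call any probability on $\Omega$ with this last property an *angular probability measure*.

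For a nonempty $h\subset\{1,\dots,d\}$, the open face $\Omega_h$ consists of the points of $\Omega$ whose positive coordinates are exactly those in $h$. Write
$$\pi_h=Q(\Omega_h),\qquad \mathcal H=\{h:\pi_h>0\},\qquad Q_h=Q(\cdot\mid\Omega_h).$$
The members of $\mathcal H$ are the *groups*, and $Q=\sum_{h\in\mathcal H}\pi_hQ_h$. Throughout, $\Theta$ has law $Q$, and its *label* is $\lambda(\Theta)=\{j:\Theta_j>0\}$.

For integers $b\ge0$ and $r\ge1$, let $\mathcal Q(b,r)$ be the class of angular probability measures, in any dimension $d$, such that

> every set of $b$ variables is contained in at most $r$ groups.

Thus $b=0$ bounds the number of groups, $b=1$ the number of groups sharing a variable, and $b=2$ the number of groups sharing a pair. Disjoint groups form the class $\mathcal Q(1,1)$.

## 3. Projections of the mixture model

### 3.1. Principal Nested Spheres

For $A\in\mathbb R^{(\ell+1)\times d}$, define
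$$\Phi_A(x)=Ax/\|Ax\|_2,$$
with $\Phi_A(x)=0$ if $Ax=0$. PNS fits curved sub-spheres, but the formulas of Jung et al. (2012) show that its output has this form.

**Proposition 3.1.** *Whatever sub-spheres are fitted, the PNS map from $\mathbb S^{d-1}$ to $\mathbb S^\ell$ coincides on its domain with some $\Phi_A$.*

*Proof.* Consider one step, with axis $v$ and radius $\vartheta$, and let $\gamma=\arccos(v'x)$. The point $x$ is sent to
$$\frac{\sin(\vartheta)\,x+\sin(\gamma-\vartheta)\,v}{\sin\gamma}.$$
It is then multiplied by $R^-/\sin\vartheta$, where the rows of $R^-$ form an orthonormal basis of $v^\perp$. Since $R^-v=0$ and $\|R^-x\|_2=\sin\gamma$, the result is $\Phi_{R^-}(x)$. Finally, $\Phi_B\circ\Phi_A=\Phi_{BA}$. ∎

The rank-$\ell$ reconstructions of Quaini and Zhou (2026) also have this form, up to an isometry. The first $\ell$ principal component scores of $L_1$-normalized angles are functions of some $\Phi_A$, obtained by adding a row of ones to the loadings. Our negative results therefore cover these methods too.

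### 3.2. Worst-case accuracy

Define
$$\operatorname{acc}_\ell(Q)=\sup_{A,g}\ \mathbb P\big(g(\Phi_A(\Theta))=\lambda(\Theta)\big),\qquad 
\mathcal V(\ell,b,r)=\inf_{Q\in\mathcal Q(b,r)}\operatorname{acc}_\ell(Q).$$
The supremum is over all $A\in\mathbb R^{(\ell+1)\times d}$ and all measurable rules $g$. Both may depend on $Q$.

**Theorem 3.1.** *Let $\ell\ge1$ and $r\ge1$.*

*(i) $\mathcal V(\ell,0,r)=\min\{1,(\ell+2)/r\}$.*

*(ii) $\mathcal V(\ell,1,r)=1$ if $\ell\ge r-1$. If $\ell<r-1$, then*
$$\frac{\max\big\{1,\ \ell-1-2\sqrt{(\ell+1)\log(\ell+1)}\big\}}{r}\ \le\ \mathcal V(\ell,1,r)\ \le\ \frac{\ell+2}{r+1}\ <1 .$$
*In particular, $\mathcal V(\ell,1,r)\sim\min\{1,\ell/r\}$ as $\ell\to\infty$, uniformly in $r$.*

*(iii) For every $b\ge2$,*
$$\mathcal V(\ell,b,r)=\begin{cases}0&\text{if }\ell<b-1,\\ 1/r&\text{if }\ell\ge b-1.\end{cases}$$

Part (iii) contains an abrupt change. If no pair of variables lies in two groups, a circle allows accuracy arbitrarily close to 1, however many groups there are. If a pair may lie in two groups, no fixed dimension guarantees more than $1/2$. The next result shows that this requires neither weak dependence, nor nested groups, nor exponentially many variables.

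**Theorem 3.2.** *Let $r\ge2$ and $\varepsilon\in(0,1)$. There is a constant $C=C(r,\varepsilon)$ such that, for every $\ell\ge1$, some $Q\in\mathcal Q(2,r)$ in dimension $d\le C\ell^3\log(\ell+1)$ has the following properties:*

- *all groups have the same weight and the same size, which is at most $C\ell$;*
- *the positive coordinates of $\Theta$ are almost surely within a factor $8$ of one another;*
- *$\operatorname{acc}_\ell(Q)\le 1/r+\varepsilon$.*

*Conversely, every $Q\in\mathcal Q(2,r)$ in dimension $d$ satisfies $\operatorname{acc}_\ell(Q)=1$ for $\ell\ge2\lceil\sqrt{rd}\,\rceil$.*

**Remark 3.1.** The upper bounds in (i) and (ii) come from the $K$ groups obtained by omitting one variable out of $K$. To reach the exact constant we use Dirichlet-type laws with a small parameter. Only the constant depends on this choice. The same groups carry a measure whose positive coordinates are within a factor $2$ of one another and for which $\operatorname{acc}_\ell(Q)\le84(\ell+1)/K$ (Section A.3).

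## 4. Statistical inference

### 4.1. High thresholds

Observed angles lie in the interior of $\Omega$, so their labels are latent. A *labelled model* for $Q$ is a pair $(\mathbf Z,\lambda)$ such that $\mathbf Z$ is regularly varying with standard Pareto margins, $\lambda$ takes values in $\mathcal H\cup\{\varnothing\}$, and the law of $(\boldsymbol\omega,\lambda)$ given $\rho\ge t$ converges weakly to that of $(\Theta,\lambda(\Theta))$. This is the latent variable setting of Chautru (2015, Assumption 3.1 and Lemma A.1). Set
$$\operatorname{acc}_{\ell,t}=\sup_{A,g}\ \mathbb P\big(g(\Phi_A(\mathbf Z))=\lambda\mid\rho\ge t\big).$$
Weak convergence alone does not bound this supremum from above, because $A$ may depend on $t$ and amplify the small coordinates. A suitable model has to be constructed.

**Proposition 4.1.** *Let $Q$ be an angular probability measure.*

*(i) Every labelled model for $Q$ satisfies $\liminf_{t\to\infty}\operatorname{acc}_{\ell,t}\ge\operatorname{acc}_\ell(Q)$.*

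*(ii) There is a labelled model for $Q$ in which $\mathbf Z$ has a Lebesgue density, $\operatorname{acc}_{\ell,t}\to\operatorname{acc}_\ell(Q)$ for every $\ell$, and*
$$\mathbb P\big(\lambda=\{j:Z_j>\rho^{3/4}\}\mid\rho\ge t\big)\longrightarrow1.$$

Hence Theorem 3.1 also describes the worst limiting accuracy over labelled models. In the model of (ii), the whole loss is caused by the projection.

### 4.2. Rank-based clustering

Take $n$ independent copies $(\mathbf Z_i,\lambda_i)$ and a deterministic sequence $k\to\infty$ with $k/n\to0$. The rank transform and the selected observations are
$$\widehat Z_{i,j}=\frac{n}{\#\{u:Z_{u,j}\ge Z_{i,j}\}},\qquad \aleph_k=\{i:\|\widehat{\mathbf Z}_i\|\ge n/k\}.$$
Choose a matrix $A$, at most $M$ centres in $\mathbb S^\ell$, and a group for each centre. Give observation $i$ the group of the centre nearest to $\Phi_A(\widehat{\mathbf Z}_i)$, breaking ties by the smallest index. Let $\widehat{\operatorname{acc}}_{\ell,M}$ be the largest proportion of $\aleph_k$ that is correctly labelled, over all these choices. The choices may thus depend on the sample and even on the true labels.

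**Proposition 4.2.** *Suppose that each $Q_h$ gives no mass to any linear hyperplane not containing $\Omega_h$. In the model constructed for Proposition 4.1(ii), for all fixed $\ell$ and $M$,*
$$\widehat{\operatorname{acc}}_{\ell,M}\le\operatorname{acc}_\ell(Q)+o_{\mathbb P}(1).$$

All the examples in this paper satisfy the hyperplane condition.

**Remark 4.1.** The procedure of Chautru (2015) uses at most $2^d-1$ clusters. With a relative variance cut-off $v^\star$ it retains at most $1+1/v^\star$ dimensions, because relative variances sum to one. Proposition 4.2 therefore covers its data-driven choices of $M$ and $\ell$. For $v^\star=0.1$ and any $K\ge2$, there is a distribution with $K$ groups on which its clusters correctly label a fraction at most $13/K+\varepsilon+o_{\mathbb P}(1)$ of the extremes. The data-driven choice of $k$ is not covered.

## 5. Discussion

Theorem 3.1 gives a precise form to the suggestion that the arrangement of the groups matters more than $d$. If each variable lies in at most $r$ groups, dimension $\max\{1,r-1\}$ suffices for every $d$, and no smaller positive dimension always does. The three simulation scenarios of Chautru (2015) have $r\le2$, so a well-chosen circle would suffice for them. If only the overlap on pairs is bounded, the number of variables matters again. By Theorem 3.2, the worst-case dimension needed is at least of order $(d/\log d)^{1/3}$ for infinitely many $d$, and at most of order $\sqrt d$.

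Our positive results use matrices that depend on $Q$ and may be badly conditioned. They show that the negative results are sharp, and are not proposed as estimators. The negative results concern labels computed from a linear projection. They do not rule out nonlinear reductions, or estimators of $\mathcal H$ that do not need accurate labels.

Two questions remain open: whether $\mathcal V(\ell,1,r)=(\ell+2)/(r+1)$ for all $\ell<r-1$, and which exponent between $1/3$ and $1/2$ is correct in Theorem 3.2.

## Appendix

Throughout, $m=\ell+1\ge2$, the columns of $A$ are $a_1,\dots,a_d$, and $\pi(\mathcal G)=\sum_{h\in\mathcal G}\pi_h$.

### A.1. Lower bounds in Theorem 3.1

We use three constructions. The first adapts the one-versus-all design of Reboredo et al. (2016).

**Lemma A.1.** *If $\mathcal G\subset\mathcal H$ has at most $m+1$ members, then $\operatorname{acc}_\ell(Q)\ge\pi(\mathcal G)$.*

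*Proof.* List the members as $h_0,\dots,h_m$, with repetitions if necessary. Put $f_u(x)=\sum_{j\notin h_u}x_j$ and $Ax=(f_u(x)-f_0(x))_{1\le u\le m}$. Then $\Phi_A(x)$ determines which indices minimize $u\mapsto f_u(x)$. If $x\in\Omega_h$ with $h\in\mathcal G$, these are the indices for which $h_u\supset h$. The smallest of the corresponding groups is $h$. ∎

Say that a family of matrices $(A_\epsilon)$ *separates* $h$ and $h'$ if there are Borel sets $D_\epsilon$ with
$$Q_h(\Phi_{A_\epsilon}\in D_\epsilon)\to1,\qquad Q_{h'}(\Phi_{A_\epsilon}\in D_\epsilon)\to0\qquad(\epsilon\downarrow0).$$
If one family separates all pairs in $\mathcal G$, then $\operatorname{acc}_\ell(Q)\ge\pi(\mathcal G)$: output the group that wins all its pairwise tests.

A nonnegative function $T$ of $\Phi_{A_\epsilon}(\Theta)$ has *order* $e\in\mathbb N$ if $\epsilon^{-e}T$ converges almost surely to a finite positive limit. It has order $\infty$ if $T=0$. If its orders under $Q_h$ and $Q_{h'}$ are $e<e'$, the event $\{T>\epsilon^{e+1/2}\}$ separates the two groups. We use the convention $\min\varnothing=\infty$.

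The *prefix* of $h$ is the set of its $m$ smallest elements, or $h$ itself if $\#h<m$. The next construction is a linear analogue of the sketches of Broder (1997).

**Lemma A.2.** *One family of matrices with $m$ rows separates all pairs of groups with different prefixes.*

*Proof.* Let $v_j=(1,j,\dots,j^{m-1})'$, so that any $m$ of these vectors are linearly independent. Take $a_j=\epsilon^jv_j$. Under $Q_h$, the projection converges to the direction of $v_{\min h}$. This settles the case $\min h\ne\min h'$.

Otherwise, let $I$ be the longest common initial segment of the increasing enumerations of $h$ and $h'$. Then $1\le\#I<m$. Let $T$ be the distance from the projection to $\operatorname{span}(v_j:j\in I)$. Its order is $\min(h\setminus I)-\min I$ under $Q_h$, and $\min(h'\setminus I)-\min I$ under $Q_{h'}$. These differ because $I$ is maximal. ∎

**Lemma A.3.** *Let $\mathcal G\subset\mathcal H$ and $J\subset\{1,\dots,d\}$. Suppose that the traces $h\cap J$, $h\in\mathcal G$, are nonempty and distinct, and that each $j\in J$ lies in $r_j\le m$ members of $\mathcal G$. Then one family of matrices with $m$ rows separates all pairs in $\mathcal G$.*

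*Proof.* Assign distinct powers of two $x_h$ to the members of $\mathcal G$. For $j\in J$ define the monic polynomial
$$P_j(x)=x^{m-r_j}\prod_{h\in\mathcal G:\ j\in h}(x-x_h).$$
Let $a_j$ be $\epsilon^j$ times the vector of its coefficients of degrees $1,\dots,m$. Put $a_j=0$ for $j\notin J$. On the faces of $\mathcal G$, the projection determines
$$P=\frac{\sum_{j\in J}\epsilon^j\Theta_jP_j}{\sum_{j\in J}\epsilon^j\Theta_j}$$
up to an additive constant. Let $u=\min(h\cap J)$ and $u'=\min(h'\cap J)$, and assume $u\le u'$.

If $u<u'$, then $x_{h'}$ is a root of $P_{u'}$ but not of $P_u$. By uniqueness of binary expansions, the two polynomials have different sums of roots. The coefficient of degree $m-1\ge1$ in $P$ therefore has different constant limits under $Q_h$ and $Q_{h'}$.

If $u=u'$, take $T=|P(x_h)-P(x_{h'})|$. Under $Q_h$ we have $P(x_h)=0$, and $T$ has order $\min((h\setminus h')\cap J)-u$. Under $Q_{h'}$ its order is $\min((h'\setminus h)\cap J)-u$. The two sets are disjoint and not both empty, so the orders differ. ∎

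We can now prove the lower bounds.

- **Part (i).** Apply Lemma A.1 to the $m+1$ heaviest groups, or to all groups if there are fewer.
- **The bound $1/r$ in (ii) and (iii).** If $1\le b\le m$, at most $r$ groups have any given prefix. Keep the heaviest group for each prefix and apply Lemma A.2.
- **Part (ii) with $r\le m$.** Apply Lemma A.3 to all groups and all variables.

It remains to treat (ii) with $r>m$. Put $\eta=2\sqrt{(\log m)/m}$. We may assume $\eta<1$, since otherwise the bound $1/r$ is the larger one. Include each group independently in a random family $\mathcal G_0$ with probability $\theta=(1-\eta)m/r$. Let $J$ be the set of variables lying in at most $m$ members of $\mathcal G_0$.

For each $h$ and each other group $h'$ containing $\min h$, fix in advance a variable $j(h,h')\in h\triangle h'$. Call $h\in\mathcal G_0$ *clean* if $\min h\in J$ and $j(h,h')\in J$ for all such $h'\in\mathcal G_0$. The clean groups satisfy the assumptions of Lemma A.3.

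Chernoff's inequality gives
$$\mathbb P(\operatorname{Bin}(r,\theta)\ge m)\le e^{m(\eta+\log(1-\eta))}\le e^{-m\eta^2/2}=m^{-2}.$$
This bounds the probability that $\min h\notin J$ given $h\in\mathcal G_0$. It also bounds the probability that $j(h,h')\notin J$ given $h,h'\in\mathcal G_0$, because $j(h,h')$ belongs to only one of these two groups. Hence
$$\mathbb P(h\text{ is clean})\ge\theta\Big(1-\frac{1+r\theta}{m^2}\Big)\ge\theta\Big(1-\frac2m\Big)\ge\frac{m-2-\eta m}{r}.$$
For some realization, the total weight of the clean groups is at least this large. This is the stated bound. ∎

### A.2. Upper bounds in Theorem 3.1

In every example below, $\Theta=X/\|X\|$ for an explicit vector $X$. Then $\Phi_A(\Theta)$ is a function of $AX$. It is enough to bound the accuracy of rules that observe $AX$, and such a rule is a family of disjoint Borel sets, one for each group.

**Parts (i) and (ii).** Let $W_1,\dots,W_K$ be independent Gamma$(\alpha,1)$ variables, with $\alpha\le1$. Write $W^{(i)}$ for $W$ with its $i$-th coordinate replaced by zero. Let $Q_\alpha$ be the law of $W^{(i)}/\|W^{(i)}\|$ for an independent uniform index $i$. By symmetry, $Q_\alpha\in\mathcal Q(0,K)\cap\mathcal Q(1,K-1)$. Both upper bounds follow from the next lemma, with $K=r$ and $K=r+1$.

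**Lemma A.4.** $\limsup_{\alpha\downarrow0}\operatorname{acc}_\ell(Q_\alpha)\le(m+1)/K$.

The idea is that $AW$ is dominated by at most $m$ coordinates, and that the deletion of any other coordinate can be absorbed by these. The resulting leave-one-out count resembles the sampling lemma of Gärtner and Welzl (2001).

*Proof.* Fix $A\ne0$, the case $A=0$ being trivial. Delete redundant rows, so that $A$ has full row rank, at most $m$. Call $B\subset\{1,\dots,K\}$ a basis if the submatrix $A_B$ is square and invertible. Put
$$\operatorname{vol}_B(w)=|\det A_B|\prod_{j\in B}w_j .$$
Fix $0<\eta\le1/(2m+2)$. Let $E$ be the set of $w\in(0,1]^K$ such that $\operatorname{vol}_B(w)/\operatorname{vol}_{B'}(w)\notin[\eta,1/\eta]$ for all distinct bases $B,B'$.

We have $\mathbb P(W_j>1)\le\alpha$, and the density of $\log W_j$ is at most $1/\Gamma(\alpha)\le2\alpha$. For each pair of bases, condition on all coordinates except one in $B\triangle B'$. This gives
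$$\mathbb P(W\notin E)\le\delta:=K\alpha+4^{K+1}\alpha\log(1/\eta),$$
uniformly in $A$. Partition $E$ into the sets $E_B$ on which $B$ has the largest volume.

For $i\notin B$, write $a_i=\sum_{j\in B}\gamma_ja_j$. Define a linear map $T_{B,i}:w\mapsto\tilde w$ by
$$\tilde w_j=w_j-\gamma_jw_i\quad(j\in B),\qquad \tilde w_j=w_j\quad(j\notin B).$$
It has determinant one, and $A\tilde w=Aw^{(i)}$. By Cramer's rule, $|\gamma_j|w_i/w_j$ is either zero or the ratio of the volume of $(B\setminus\{j\})\cup\{i\}$ to that of $B$. Thus $|\tilde w_j/w_j-1|<\eta$ on $E_B$. This has two consequences for $w\in E_B$.

First, every other basis $B'$ satisfies
$$\operatorname{vol}_{B'}(\tilde w)/\operatorname{vol}_B(\tilde w)\le\eta(1-\eta)^{-m}<1.$$
So for fixed $i$, the images $T_{B,i}(E_B)$ are pairwise disjoint.

Second, the density $\varphi$ of $W$ satisfies
$$\frac{\varphi(w)}{\varphi(\tilde w)}=\prod_{j\in B}\Big(\frac{\tilde w_j}{w_j}\Big)^{1-\alpha}e^{\tilde w_j-w_j}\le e^{2m\eta}.$$

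Let $D_1,\dots,D_K$ be disjoint Borel sets. A change of variables now gives
$$\sum_{B\not\ni i}\mathbb P\big(W\in E_B,\ AW^{(i)}\in D_i\big)\le e^{2m\eta}\,\mathbb P(AW\in D_i).$$
Moreover, $\sum_i\sum_{B\ni i}\mathbb P(W\in E_B)\le m$. Summing over $i$, we obtain
$$\sum_{i=1}^K\mathbb P(AW^{(i)}\in D_i)\le K\delta+m+e^{2m\eta}.$$
Divide by $K$, let $\alpha\downarrow0$, and then let $\eta\downarrow0$. ∎

**Part (iii) with $m<b$.** Choose $h$ uniformly among the subsets of size $b$ of $\{1,\dots,d\}$. Let $X_j$ be independent and uniform on $[1,2]$ for $j\in h$, and zero otherwise. The resulting measure belongs to $\mathcal Q(b,1)\subset\mathcal Q(b,r)$.

For each $h$, choose $B\subset h$ indexing a basis of $\operatorname{span}(a_j:j\in h)$ of maximal volume. By Cramer's rule, the other $a_j$, $j\in h$, have coefficients in $[-1,1]$ in this basis. Given $h$, we therefore have $AX=A_BU$, where $U$ is the sum of $(X_j)_{j\in B}$ and an independent vector. The density of $U$ is at most one and vanishes outside $[-2b,2b]^B$.

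Let $\nu_B$ be the image under $A_B$ of Lebesgue measure on this cube, with $\nu_\varnothing$ the unit mass at zero. The single measure $\sum_{\#B\le m}\nu_B$ is at least as large as every conditional law of $AX$. Its total mass is at most $(1+4bd)^m$. Since the decision sets are disjoint,
$$\operatorname{acc}_\ell(Q)\le(1+4bd)^m\Big/\binom db\longrightarrow0\qquad(d\to\infty).$$

**Part (iii) with $m\ge b$.** The bound is trivial for $r=1$. For $r\ge2$ it follows from Theorem 3.2, because $\mathcal Q(2,r)\subset\mathcal Q(b,r)$. ∎

### A.3. Proof of Theorem 3.2

We need two preliminary results. Let $\Lambda$ be a set of variables and let $0<\eta\le1$. Say that $i\in\Lambda$ is *masked in $\Lambda$* if
$$a_i=\sum_{j\in\Lambda\setminus\{i\}}u_ja_j\tag{A.1}$$
for some $u$ with $\|u\|_2\le\eta$.

**Lemma A.5.** *There are numbers $\tau_i\in[0,1]$, $i\in\Lambda$, with sum at most $m$, such that (A.1) has a solution with $\|u\|_2^2=\tau_i/(1-\tau_i)$ whenever $\tau_i<1$. Consequently, at most $2m/\eta^2$ elements of $\Lambda$ are not masked.*

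*Proof.* Let $\Pi$ be the orthogonal projector of $\mathbb R^\Lambda$ onto the row space of $A_\Lambda$, and put $\tau_i=\Pi_{ii}$. The trace of $\Pi$ is at most $m$. The vector $v=e_i-\Pi e_i$ lies in the kernel of $A_\Lambda$, and $v_i=\|v\|_2^2=1-\tau_i$. Take $u_j=-v_j/v_i$. An element that is not masked has $\tau_i>\eta^2/(1+\eta^2)\ge\eta^2/2$. ∎

In this section the $W_j$ are independent with density $\varphi(w)=2\sin^2(\pi w)$ on $[1,2]$. We write $\operatorname{Hel}(\mu,\mu')=\|\sqrt{d\mu}-\sqrt{d\mu'}\|_2$ for the Hellinger distance, which bounds $|\mu(D)-\mu'(D)|$ for all $D$.

**Lemma A.6.** *Suppose that (A.1) holds, and let $c_j>0$ satisfy $c_i\le\kappa c_j$ for all $j\in\Lambda$. Then the laws of $\sum_{j\in\Lambda}c_jW_ja_j$ and $\sum_{j\in\Lambda\setminus\{i\}}c_jW_ja_j$ are at Hellinger distance at most $2\pi\kappa\|u\|_2$.*

*Proof.* The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has $L_2$-norm $\pi$. Squared Hellinger distances are subadditive over products. Translating $(W_j)_{j\ne i}$ by a vector $s$ therefore moves its law by at most $\pi\|s\|_2$.

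Given $W_i$, the first sum is obtained from the second by the translation $s_j=(c_i/c_j)W_iu_j$, whose norm is at most $2\kappa\|u\|_2$. The bound is preserved by taking linear images and by averaging over $W_i$. ∎

Related arguments are used for linear sketches by Andoni et al. (2013).

**Proof of Remark 3.1.** In the example of Lemma A.4, replace the Gamma variables by the present $W_j$. Let $\mu$ and $\mu_i$ be the laws of $AW$ and $AW^{(i)}$. The two lemmas give
$$\operatorname{Hel}^2(\mu,\mu_i)\le\min\{2,\,4\pi^2\tau_i/(1-\tau_i)\}\le(2+4\pi^2)\tau_i.$$
Also $\mu_i(D_i)\le2\mu(D_i)+2\operatorname{Hel}^2(\mu,\mu_i)$. Hence $\sum_i\mu_i(D_i)\le2+(4+8\pi^2)m\le84m$. ∎

We turn to the theorem. Its groups are obtained by deleting a point from a line of a finite plane. We choose the deleted points so that, for every matrix, almost all of them are masked. Counting sign patterns against a random substructure of a finite plane is a method used for sign rank by Alon et al. (2017).

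**The variables.** Put $\eta=\varepsilon/28$ and $L=\lceil2rm/\eta^3\rceil$. Choose a prime $q$ such that
$$2\eta^2q>mL\log(16emq).\tag{A.2}$$
By Bertrand's postulate we can take $q\le C'm^2\log m$, with $C'$ depending only on $r$ and $\varepsilon$. Note that (A.2) implies $q>L$.

The variables are the $d=Lq$ points of $\{1,\dots,L\}\times\mathbb F_q$. A *line* is a set $\{(x,ux+v):1\le x\le L\}$ with $u,v\in\mathbb F_q$. There are $q^2$ lines. Each point lies on $q$ of them, and two points lie on at most one.

**Counting matrices.** The *pattern* of $A$ is the set of pairs $(\Lambda,i)$ such that $\Lambda$ is a line and $i$ is masked in $\Lambda$. Masking means that $a_i$ belongs to the ellipsoid $\{\sum_{j\ne i}u_ja_j:\|u\|_2\le\eta\}$. By comparing support functions, this holds if and only if
$$\eta^2\sum_{j\in\Lambda\setminus\{i\}}a_ja_j'-a_ia_i'$$
is positive semidefinite. A symmetric $m\times m$ matrix is positive semidefinite if and only if, for each order, the sum of its principal minors is nonnegative. The pattern is thus determined by the signs of $mLq^2$ polynomials of degree at most $2m$ in the $mLq$ entries of $A$.

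We use the following consequence of the theorem of Warren (1968), given by Goldberg and Jerrum (1995). If $N\ge N_0$, then $N$ real polynomials of degree at most $\Delta$ in $N_0$ variables realize at most $(8e\Delta N/N_0)^{N_0}$ sign vectors in $\{-,0,+\}^N$. Hence there are at most $(16emq)^{mLq}$ patterns.

**Choosing the groups.** Independently for each line $\Lambda$, draw a uniform subset $I_\Lambda\subset\Lambda$ of size $r$. Call $\Lambda$ *exposed* if some element of $I_\Lambda$ is not masked in $\Lambda$.

Fix a pattern. By Lemma A.5, the lines are exposed independently, each with probability at most $2rm/(\eta^2L)\le\eta$. By Hoeffding's inequality, more than $2\eta q^2$ lines are exposed with probability at most $\exp(-2\eta^2q^2)$. By (A.2) and a union bound over the patterns, we can fix the sets $I_\Lambda$ so that
$$\text{every }A\in\mathbb R^{m\times d}\text{ exposes at most }2\eta q^2\text{ lines.}\tag{A.3}$$

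The groups are the sets $\Lambda\setminus\{i\}$ with $i\in I_\Lambda$. These $rq^2$ sets are distinct and have size $L-1$. Any two variables lie in at most $r$ of them.

**The angular measure.** Choose a group $\Lambda\setminus\{i\}$ uniformly. Put $X_j=c_jW_j$ on this group and $X_j=0$ elsewhere, where $c_j=c$ for $j\in I_\Lambda$ and $c_j=1$ otherwise. Let $Q$ be the law of $X/\|X\|$. We choose $c$ to equalize the means.

Given the group, let $e_1(c)$ and $e_0(c)$ be the values of $\mathbb E(W_j/\|X\|)$ for $j\in I_\Lambda\setminus\{i\}$ and for $j\in\Lambda\setminus I_\Lambda$ respectively. They do not depend on $\Lambda$, $i$ or $j$. They are continuous in $c$, and their ratio lies in $[1/2,2]$. Therefore
$$(r-1)\,c\,e_1(c)-r\,e_0(c)$$
is negative at $c=1/2$ and nonnegative at $c=4$. Take a zero $c\in[1/2,4]$.

Each line now contributes equally to the means of all its points, and each point lies on $q$ lines. So $Q\in\mathcal Q(2,r)$. The positive coordinates are within a factor $2\max(c,1/c)\le8$ of one another.

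**Accuracy.** Fix $A$ and disjoint decision sets $D_{\Lambda,i}$. Let $\mu_{\Lambda,i}$ be the law of $AX$ given the group $\Lambda\setminus\{i\}$. Let $\mu_\Lambda$ be the law of $\sum_{j\in\Lambda}c_jW_ja_j$. If $\Lambda$ is not exposed, Lemma A.6 with $\kappa=4$ gives
$$\frac1r\sum_{i\in I_\Lambda}\mu_{\Lambda,i}(D_{\Lambda,i})\le\frac1r\sum_{i\in I_\Lambda}\mu_\Lambda(D_{\Lambda,i})+8\pi\eta\le\frac1r+8\pi\eta .$$
Averaging over the lines and using (A.3), we obtain
$$\operatorname{acc}_\ell(Q)\le1/r+(8\pi+2)\eta\le1/r+\varepsilon.$$

**The converse.** Put $m_0=\lceil\sqrt{rd}\,\rceil\ge2$. With $m_0$ rows, Lemma A.2 separates every group of size less than $m_0$ from all other groups. For each variable $j$, counting the pairs that contain it gives $\sum_{h\ni j}(\#h-1)\le r(d-1)$. So $j$ lies in at most $r(d-1)/(m_0-1)\le m_0+1$ groups of size at least $m_0$. Lemma A.3 separates these large groups with $m_0+1$ rows. Stacking the two matrices separates all pairs with $2m_0+1$ rows. ∎

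### A.4. Proof of Proposition 4.1

**Part (i).** Fix $A$, a rule with accuracy $s$ under $Q$, and $\delta>0$. Choose $v\in\mathbb S^\ell$ that is not an atom of $\Phi_A(\Theta)$. Let $Y$ equal $\Phi_A(\Theta)$ if $A\Theta\ne0$, and $v$ otherwise. Then $Y$ determines $\Phi_A(\Theta)$ almost surely. By inner regularity and Urysohn's lemma, there are continuous functions $\psi_h\ge0$ on $\mathbb S^\ell$ with
$$\sum_h\psi_h\le1,\qquad \mathbb E\,\psi_{\lambda(\Theta)}(Y)>s-\delta.$$

Put $A_\gamma=A+\gamma v\mathbf 1'$. Then $\Phi_{A_\gamma}(\Theta)\to Y$ as $\gamma\downarrow0$. The events $\{A_\gamma\Theta=0\}$ are disjoint, so all but countably many are null. Choose $\gamma>0$ for which this event is null and the last inequality still holds with $\Phi_{A_\gamma}(\Theta)$ in place of $Y$.

By the continuous mapping theorem, the randomized rule $(\psi_h)$ applied to $\Phi_{A_\gamma}(\mathbf Z)$ has limiting conditional accuracy above $s-\delta$. A randomized rule cannot beat the Bayes rule, which proves (i).

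**Part (ii): construction.** Put $\sigma=1/\mathbb E\Theta_1$. Let $\nu$ be the finite product measure under which

- $R$ has density $\sigma u^{-2}$ on $(1,\infty)$;
- $\Theta$ has law $Q$;
- $\beta$ is uniform on $[1/4,1/2]$;
- $N$ is uniform on $[1,2]^d$.

Set $Y=R\Theta+R^\beta N$. For $x>3$, the density $f_j$ of $Y_j$ under $\nu$ satisfies
$$x^2f_j(x)=\sigma\,\mathbb E\,\frac{(\Theta_j+u^{\beta-1}N_j)^2}{\Theta_j+\beta u^{\beta-1}N_j},$$
where $u\ge x/3$ solves $u\Theta_j+u^\beta N_j=x$. The fraction is at most $12$ and tends to $\Theta_j$ as $x\to\infty$. Hence $x^2f_j(x)\to1$.

To make the margins exactly Pareto, put
$$w(y)=\prod_j\min\{1,\ 1/(y_j^2f_j(y_j))\}.$$
Under the measure $w(Y)\nu$, each $Y_j$ has density at most $x^{-2}$ on $(1,\infty)$. In particular, this measure has total mass $\kappa\le1$. With probability $\kappa$, draw from its normalization and set $(\mathbf Z,\lambda)=(Y,\lambda(\Theta))$. Otherwise set $\lambda=\varnothing$, and draw independent coordinates from the densities that complete each margin to $x^{-2}$. The vector $\mathbf Z$ has standard Pareto margins. It has a Lebesgue density because $N$ has one.

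**Part (ii): tail behaviour.** We have $\min_jY_j\ge R^{1/4}$ and $|\|Y\|-R|\le2d\sqrt R$. Thus $w(Y)\to1$ uniformly as $\|Y\|\to\infty$. It follows that $\mathbb P(Z_j>t,\lambda=\varnothing)=o(1/t)$ for every $j$.

The events $\{\rho\ge t\}$ and $\{\lambda\ne\varnothing,R\ge t\}$ therefore differ by probability $o(1/t)$, and $t\,\mathbb P(\rho\ge t)\to\sigma$. Given $\rho\ge t$,
$$(R/t,\Theta,\beta,N)\longrightarrow(R_0,\Theta,\beta,N)\quad\text{in total variation},\tag{A.4}$$
where the four limiting components are independent and $R_0$ is standard Pareto.

So $(\mathbf Z,\lambda)$ is a labelled model for $Q$. When $\lambda\neq\varnothing$, we have $Z_j\le2\sqrt R$ for $j\notin\lambda$ and $Z_j\ge R\Theta_j$ for $j\in\lambda$. This proves the assertion about $\{j:Z_j>\rho^{3/4}\}$.

**Part (ii): accuracy.** By (A.4), we may work under the product law with $R=tR_0$, at a cost $o(1)$ that is uniform in $A$ and $g$. Put $\xi=R^{\beta-1}/\mathbf 1'\Theta$. Then
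$$\Phi_A(\mathbf Z)=\Phi_{A+\xi AN\mathbf 1'}(\Theta).\tag{A.5}$$
Given $(R_0,\Theta,N)$, the variable $\log\xi$ is uniform on an interval. Its endpoints differ from $-\frac34\log t$ and $-\frac12\log t$ by amounts that do not depend on $t$. By dominated convergence, the law of $(\Theta,N,\xi)$ is within $o(1)$ in total variation of a law under which $\Theta\sim Q$ is independent of $(N,\xi)$.

Under the latter law, condition on $(N,\xi)$. The matrix in (A.5) is then fixed and has $\ell+1$ rows, so the accuracy is at most $\operatorname{acc}_\ell(Q)$. Together with (i), this proves (ii). ∎

### A.5. Proof of Proposition 4.2

Put $t=n/k$ and $\aleph^\circ=\{i:\rho_i\ge t\}$, so that $\#\aleph^\circ/k\to\sigma$ in probability. Given $\aleph^\circ$, the selected pairs are independent with the law of $(\mathbf Z,\lambda)$ given $\rho\ge t$.

For centres $c_1,\dots,c_M$, the cluster of a point $z$ is determined by the signs of the linear forms $(c_u-c_{u'})'Az$, of which there are at most $M^2$. The events of correct labelling thus form a class of finite VC dimension. By the distribution-free uniform law of large numbers of Vapnik and Chervonenkis (1971), the best accuracy computed from $(\mathbf Z_i)_{i\in\aleph^\circ}$ is at most $\operatorname{acc}_{\ell,t}+o_{\mathbb P}(1)$. It remains to account for the ranks.

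We have $1/\widehat Z_{i,j}=G_{n,j}(1/Z_{i,j})$, where $G_{n,j}$ is the empirical distribution function of $n$ independent uniform variables. If $nu_n\to\infty$, then
$$\sup_{u_n\le u\le1}|G_{n,j}(u)/u-1|\to0$$
in probability (Wellner, 1978). Take $u_n=\sqrt k/n$. Only $O_{\mathbb P}(\sqrt k)$ observations have a coordinate larger than $1/u_n$. For every $\delta\in(0,1)$, with probability tending to one, all the others satisfy
$$|\widehat Z_{i,j}-Z_{i,j}|\le\delta Z_{i,j}\qquad(1\le j\le d).\tag{A.6}$$
Since $\delta$ is arbitrary and $t\,\mathbb P(\rho\ge t)\to\sigma$, this gives $\#(\aleph_k\triangle\aleph^\circ)=o_{\mathbb P}(k)$.

Under (A.6), a nonzero linear form $v'z$ has the same sign at $\widehat{\mathbf Z}_i$ and at $\mathbf Z_i$, unless $\mathbf Z_i$ belongs to
$$C(v,\delta)=\Big\{z:|v'z|\le\delta\sum_j|v_j|z_j\Big\}.$$
These sets are intersections of two half-spaces, so they also form a VC class. It therefore suffices to show that
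$$\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\ \sup_{v\ne0}\ \mathbb P(\mathbf Z\in C(v,\delta)\mid\rho\ge t)=0.\tag{A.7}$$

Work again under the product law in (A.4). Put $(T_j,D_j)=(\Theta_j,R)$ for $j\in\lambda$, and $(T_j,D_j)=(N_j,R^\beta)$ otherwise. With probability tending to one, $1\le Z_j/(D_jT_j)\le1+\delta$ for all $j$. On this event,
$$\mathbf Z\in C(v,\delta)\quad\Longrightarrow\quad T\in C\big((D_jv_j)_j,\,3\delta\big).$$

Given $\lambda=h$, the vector $T$ is independent of $(D_j)_j$. Its law does not depend on $t$. It charges no linear hyperplane, by the assumption on $Q_h$ and because $N$ has a density.

If unit vectors $v_n$ converge to $v$ and $\delta_n\to0$, then $\limsup_nC(v_n,3\delta_n)\subset v^\perp$. Compactness of the unit sphere and the reverse Fatou lemma give
$$\sup_{v\ne0}\mathbb P(T\in C(v,3\delta)\mid\lambda=h)\longrightarrow0\qquad(\delta\downarrow0).$$
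This proves (A.7). Proposition 4.1(ii) completes the proof. ∎
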